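\documentclass[a4paper,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,times,geometry,enumitem,hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{rmk}[thm]{Remark}
\numberwithin{equation}{section}

\newcommand{\om}{\omega}
\newcommand{\op}{\Omega^+}
\newcommand{\X}{\mathcal{X}}
\newcommand{\dx}{d_{\X}}
\newcommand{\ta}{{\theta,\alpha}}
\newcommand{\gta}{G^+_{\theta,\alpha}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\mP}{\mathbb{P}}
\newcommand{\mE}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}

\title{A Stopping-Time Proof of the Wang--Steinsaltz Spectral Theorem for Markovian Matrix Products}
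\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Take a finite, strongly irreducible and contracting set of invertible real matrices, and multiply them along a Markov chain with positive transition probabilities. Wang and Steinsaltz showed that, for a small H\"older exponent and a small imaginary parameter, the associated transfer operator has a simple dominant eigenvalue. We give a short, self-contained proof. The contraction estimate on projective space comes from the martingale maximal inequality and two stopping times. No ergodic theorem, gap between Lyapunov exponents or quasi-compactness criterion is used.
\end{abstract}

\section{Introduction}

The growth of a product of random matrices can be studied through a family of transfer operators $\cL_t$. When $\cL_t$ has a simple dominant eigenvalue $\beta(t)$ for $t$ near $0$, the Lyapunov exponent appears as $\beta'(0)$, and limit theorems become accessible. For independent factors this method is due to Le Page \cite{LP}; see also \cite{BL}. Markovian factors were studied by Bougerol \cite{Bo} and Guivarc'h \cite{Gu}.

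Wang and Steinsaltz \cite{WS} consider a finite, strongly irreducible and contracting set of invertible matrices over a full Markov shift. Their operators act on functions that are Lipschitz on the shift space and $\alpha$-H\"older on projective space. Their main result \cite[Theorem 5.6]{WS} is the decomposition
\[
\cL_t=\beta(t)\cQ(t)+\cR(t)
\]
for small $\alpha$ and small imaginary $t$, where $\cQ(t)$ is a projection of rank one and $\cR(t)$ has spectral radius less than $|\beta(t)|$. We reprove it as Theorem \ref{thm:main}, allowing small complex $t$ and any value of the parameter $\theta\in(0,1)$ in the metric of the shift. Neither smallness condition can be removed (Remark \ref{rmk:sharp}).

The hard part of such a theorem is Le Page's estimate, which says that the products contract projective space on average. The route of \cite{BL}, followed in \cite{WS}, has several stages. One shows that stationary measures do not charge subspaces, analyses the limit of a measure-valued martingale, and deduces that the normalised products have limit points of rank one. Ergodic theory then gives uniform growth of vectors and the Guivarc'h--Raugi gap \cite{GR} between the first two Lyapunov exponents. Finally one passes from logarithms to small powers. From there \cite{WS} continues with a Lasota--Yorke inequality, the Arzel\`a--Ascoli theorem and a two-norm perturbation theorem. The later spectral gap theorems of Park and Piraino \cite{PP} and of Barrientos and Malicet \cite{BM} also take the gap between exponents as an input. For independent factors, P\'eneau \cite{Pe} avoids ergodic theory, and even moment conditions, through a considerably longer construction with pivotal times.

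Of the classical stages we keep only the first, together with the martingale itself, whose limit we never need. Writing $S_n$ for the random product, the proof consists of the following steps:
\begin{enumerate}[label=(\alph*),itemsep=0mm]
\item by the maximal inequality, $\|S_n\|/\|S_nx\|$ ever reaches a certain level with probability at most $1/3$ --- see Lemma \ref{lem:max};
\item restarting at that level bounds a positive moment of $\sup_n\|S_n\|/\|S_nx\|$ --- see Proposition \ref{prop:moment};
\item the gain from one strongly contracting word therefore survives, on average, what comes before and after it, and this is Le Page's estimate --- see Proposition \ref{prop:contract};
\item a coupling shows that a power of $\cL_0$ contracts the Lipschitz seminorm, so that ordinary analytic perturbation applies --- see Theorem \ref{thm:seminorm}.
\end{enumerate}
Steps (a)--(c) occupy Section \ref{sec:mkv}, step (d) is in Section \ref{sec:to}, and Section \ref{sec:spec} draws the spectral conclusions.

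The simplification lies in (a)--(c), and several of its ingredients are borrowed. Lemma \ref{lem:proper} and the martingale in Lemma \ref{lem:max} are Markovian forms of constructions of Furstenberg \cite{Fu}; compare \cite[Proposition III.2.3 and Lemma II.2.1]{BL}. For independent factors the supremum in (b) is known to be finite \cite[Proposition III.3.2]{BL}. Aoun, Brofferio and Peign\'e \cite{ABP} study its logarithmic moments, taking Le Page's estimate as known, whereas we bound it first and deduce the estimate. Restarting a walk to obtain exponential tails, and deriving drift from bounds on hitting probabilities, have analogues on hyperbolic spaces in work of Maher \cite{Ma} and of Maher and Tiozzo \cite{MT}. The coupling in (d) is Doeblin's, and the perturbation argument is standard \cite{Ka}.

The Markov property supplies the martingale and lets us restart at stopping times. Finiteness of the matrix set bounds the overshoot in (b). Positivity of the transition probabilities is used in Lemma \ref{lem:proper}, in waiting for the word in (c), and in the coupling. The contracting hypothesis is needed only to produce that word.

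\section{Notation and Definitions}

Let $\op=\{1,\dots,k\}^{\mathbb N}$, with points $\om=(\om_0,\om_1,\dots)$ and left shift $\sigma$. We write $j\om$ for $(j,\om_0,\om_1,\dots)$.

\begin{defn}
A \emph{full Markov shift} is $\op$ with a $\sigma$-invariant Markov measure $\mP$ that charges every non-empty cylinder. We put
\[
p_{ij}=\mP(\om_0=j\mid\om_1=i),\qquad p=\min_{i,j}p_{ij}>0 .
\]
\end{defn}

The Markov property is symmetric in time. Hence, if $\om$ has law $\mP$ and $j$ is then drawn with probability $p_{\om_0j}$, the sequence $j\om$ again has law $\mP$.

Throughout we fix a full Markov shift and matrices $M_1,\dots,M_k\in GL(d,\R)$, $d\ge2$ (denoted $\mathfrak M_j$ in \cite{WS}). Let $\cS$ be the set of their finite products, including the identity. Vectors carry the Euclidean norm and matrices the operator norm.

\begin{defn}
The matrices are \emph{strongly irreducible} if no non-empty finite union of non-zero proper subspaces of $\R^d$ is mapped onto itself by every $M_j$. They are \emph{contracting} if $A_l/\|A_l\|$ converges to a matrix of rank one for some sequence $A_l\in\cS$.
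\end{defn}

\begin{defn}
With $\psi(n,\om)=M_{\om_0}\cdots M_{\om_{n-1}}$, the \emph{Lyapunov exponent} is
\[
\gamma=\lim_{n\to\infty}\frac1n\int\log\|\psi(n,\om)\|\,\mP(\mathrm d\om).
\]
\end{defn}

Let $(\xi_n)_{n\ge0}$ be the Markov chain with transition matrix $(p_{ij})$. Its law and expectation when $\xi_0=i$ are denoted $\mP_i$ and $\mE_i$. For $a\le b$ set
\[
S_{a,b}=M_{\xi_b}\cdots M_{\xi_{a+1}},\qquad S_n=S_{0,n},
\]
the empty product being the identity. If $\xi_0$ is distributed as $\om_0$, then $S_n$ is distributed as $\psi(n,\om)$.

Points of $\X=\R P^{d-1}$ are represented by unit vectors, and
\[
\dx(x,y)=\|x\wedge y\|=(1-\langle x,y\rangle^2)^{1/2}.
\]
We write $A\cdot x$ for the projective action, and $A\eta$ for the image under it of a measure $\eta$ on $\X$.

We shall twice use Krylov--Bogolyubov averaging: a continuous affine self-map of a non-empty weakly compact convex set of measures, or of tuples of measures, has a fixed point. Any limit point of the Ces\`aro averages of an orbit is one.

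\section{Markovian Products of Matrices}\label{sec:mkv}

The aim of this section is the contraction estimate, Proposition \ref{prop:contract}. For an invertible matrix $A$ and $x\in\X$ define
\[
H(A,x)=\frac{\|A\|}{\|Ax\|},\qquad J(A,x)=\frac{\|\wedge^2A\|^{1/2}}{\|Ax\|}.
\]
Then $H\ge1$ and $J\le H$. The numerators are submultiplicative and $\|BAx\|=\|B(A\cdot x)\|\,\|Ax\|$, so
\begin{equation}\label{eq:sub}
F(BA,x)\le F(B,A\cdot x)\,F(A,x)\qquad\text{for }F=H,J.
\end{equation}
Moreover
\begin{equation}\label{eq:dist}
\dx(A\cdot x,A\cdot y)=\frac{\|Ax\wedge Ay\|}{\|Ax\|\,\|Ay\|}\le J(A,x)\,J(A,y)\,\dx(x,y).
\end{equation}

\begin{lemma}\label{lem:proper}
Suppose the matrices are strongly irreducible. There are probability measures $\eta_1,\dots,\eta_k$ on $\X$ with
\begin{equation}\label{eq:stat}
\eta_i=\sum_jp_{ij}\,M_j^\top\eta_j ,
\end{equation}
and there is $\delta\in(0,1)$ such that the sets $W_x=\{u\in\X:|\langle u,x\rangle|\le\delta\}$ satisfy $\eta_i(W_x)\le1/4$ for all $i$ and all $x\in\X$.
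\end{lemma}

\begin{proof}
Averaging gives a solution of \eqref{eq:stat}. We claim that no $\eta_i$ charges a proper subspace. Otherwise let $r<d$ be the least dimension of a subspace charged by some $\eta_i$. Distinct $r$-dimensional subspaces meet in a set that is null for every $\eta_i$. So for each $c>0$ only finitely many pairs $(i,V)$ with $\dim V=r$ have $\eta_i(V)\ge c$. Thus $\eta_i(V)$ has a maximum $a>0$ over such pairs, and the subspaces occurring in maximising pairs form a finite family $\mathcal V$. If $(i,V)$ is maximising, then
\[
a=\sum_jp_{ij}\,\eta_j\bigl((M_j^\top)^{-1}V\bigr),
\]
which forces $(M_j^\top)^{-1}V\in\mathcal V$ for every $j$. Since $((M_j^\top)^{-1}V)^\perp=M_jV^\perp$, every $M_j$ permutes the finite family $\{V^\perp:V\in\mathcal V\}$. This contradicts strong irreducibility and proves the claim.

If no $\delta$ worked, compactness would give an index $i$ and unit vectors $x_n\to x$ such that $\eta_i\{u:|\langle u,x_n\rangle|\le1/n\}>1/4$. Then $\eta_i\{u:|\langle u,x\rangle|\le\eps\}\ge1/4$ for every $\eps>0$. Hence $\eta_i(x^\perp)\ge1/4$, contrary to the claim.
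\end{proof}

\begin{lemma}\label{lem:max}
Suppose the matrices are strongly irreducible, and take $\delta$ from Lemma \ref{lem:proper}. For all $i$ and $x$,
\[
\mP_i\bigl\{H(S_n,x)\ge\delta^{-2}\text{ for some }n\bigr\}\le1/3 .
\]
\end{lemma}

\begin{proof}
Let
\[
Y_n=\eta_{\xi_n}\{u:S_n^\top\cdot u\in W_x\}.
\]
Because $S_{n+1}^\top=S_n^\top M_{\xi_{n+1}}^\top$, equation \eqref{eq:stat} makes $(Y_n)$ a martingale. It is non-negative, and $Y_0\le1/4$.

Suppose that $H(S_n,x)\ge\delta^{-2}$. Choose unit vectors $v,y$ with $S_nv=\|S_n\|y$. For every $u\notin W_y$ we have $\|S_n^\top u\|\ge|\langle u,S_nv\rangle|>\delta\|S_n\|$, and therefore
\[
|\langle S_n^\top u,x\rangle|\le\|S_nx\|\le\delta^2\|S_n\|<\delta\|S_n^\top u\|.
\]
So $S_n^\top$ maps the complement of $W_y$ into $W_x$, which gives $Y_n\ge3/4$. By the maximal inequality, a non-negative martingale ever reaches a level $a>0$ with probability at most $\mE Y_0/a$. Take $a=3/4$.
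\end{proof}

\begin{prop}\label{prop:moment}
Suppose the matrices are strongly irreducible. There is $\alpha_0\in(0,1]$ such that for all $\alpha\in(0,\alpha_0]$, all $i$ and all $x$,
\[
\mE_i\Bigl[\,\sup_{n\ge0}H(S_n,x)^{4\alpha}\Bigr]\le6 .
\]
\end{prop}

\begin{proof}
Let $\Lambda=\max_j\|M_j\|\,\|M_j^{-1}\|$, so that $H(M_j,\cdot)\le\Lambda$. Choose $\alpha_0\in(0,1]$ with $(\Lambda\delta^{-2})^{4\alpha_0}\le2$. Let $T\ge1$ be the first $n$ with $H(S_n,x)\ge\delta^{-2}$, and $T=\infty$ if there is none. By \eqref{eq:sub}, $H(S_n,x)^{4\alpha}\le2$ for all $n\le T$. Applying \eqref{eq:sub} again at time $T$,
\[
\max_{n\le N}H(S_n,x)^{4\alpha}\le2+2\cdot\one_{\{T<\infty\}}\max_{n\le N}H(S_{T,T+n},S_T\cdot x)^{4\alpha}.
\]
Let $\mu_N$ be the supremum over $i$ and $x$ of the $\mP_i$-expectation of the left side. It is finite, being at most $\Lambda^{4\alpha N}$. The strong Markov property and Lemma \ref{lem:max} give $\mu_N\le2+\frac23\mu_N$, so $\mu_N\le6$. Now let $N\to\infty$.
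\end{proof}

\begin{prop}\label{prop:contract}
Suppose the matrices are strongly irreducible and contracting, and let $0<\alpha\le\alpha_0$. Then the numbers
\[
\kappa_n=\max_i\,\sup_{x\ne y}\,\mE_i\left[\frac{\dx^\alpha(S_n\cdot x,S_n\cdot y)}{\dx^\alpha(x,y)}\right]
\]
are finite and tend to $0$.
\end{prop}

\begin{proof}
Put $K=J^{2\alpha}$, which also satisfies \eqref{eq:sub}. By \eqref{eq:dist} and the Cauchy--Schwarz inequality,
\[
\kappa_n\le\sup_{i,x}\mE_iK(S_n,x).
\]
Since $J\le H$ and $H\ge1$, Proposition \ref{prop:moment} shows that $K^*=\sup_nK(S_n,x)$ satisfies
\begin{equation}\label{eq:Kstar}
\mE_iK^*\le6,\qquad\mE_i\bigl[(K^*)^2\bigr]\le6\qquad\text{for all }i,x.
\end{equation}
In particular $\kappa_n\le6$.

Fix $\eps\in(0,1)$. We first find, for each direction, a word that makes $K$ smaller than $\eps$. Take $A_l\in\cS$ with $A_l/\|A_l\|\to\Pi$ of rank one, and let $y\in\X$. The span of $\cS y$ is invariant, hence equal to $\R^d$, so $\Pi By\ne0$ for some $B\in\cS$. As $\wedge^2(\Pi B)=0$ and $K$ is unchanged by scaling the matrix, $K(A_lB,y)\to0$. The open sets $\{y:K(A,y)<\eps\}$, $A\in\cS$, therefore cover $\X$. By compactness there is $m\ge1$ such that every $y$ has $K(A,y)<\eps$ for some product $A$ of at most $m$ factors. This product is non-empty, since $K(I,y)=1$.

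Now fix $i$ and $x$, and wait for such a word. Define the stopping time
\[
\tau=\inf\{b:K(S_{a,b},S_a\cdot x)<\eps\text{ for some }0\le a<b\}.
\]
Given $\xi_0,\dots,\xi_a$, the chain next spells a word suited to $y=S_a\cdot x$ with probability at least $p^m$, and in that case $\tau\le a+m$. Hence
\[
\mP_i(\tau>n)\le(1-p^m)^{\lfloor n/m\rfloor}.
\]
By \eqref{eq:sub} we have $K(S_\tau,x)\le\eps K^*$, and on $\{\tau\le n\}$ also
\[
K(S_n,x)\le K(S_{\tau,n},S_\tau\cdot x)\,K(S_\tau,x).
\]
Conditionally on the chain up to time $\tau$, the first factor on the right has mean at most $6$, by the strong Markov property and \eqref{eq:Kstar}. Thus
\[
\mE_i[K(S_n,x);\tau\le n]\le6\,\mE_iK(S_\tau,x)\le36\eps .
\]
On $\{\tau>n\}$ we use Cauchy--Schwarz and \eqref{eq:Kstar}. Altogether
\[
\kappa_n\le36\eps+\bigl(6(1-p^m)^{\lfloor n/m\rfloor}\bigr)^{1/2}.
\]
Let $n\to\infty$ and then $\eps\to0$.
\end{proof}

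\begin{rmk}
The Markov property gives $\kappa_{m+n}\le\kappa_m\kappa_n$, so the decay is exponential. This is the usual form of Le Page's estimate, as in \cite[Proposition 3.9]{WS}. We need only $\kappa_n\to0$.
\end{rmk}

\section{Transfer Operators}\label{sec:to}

In this section and the next, the matrices are strongly irreducible and contracting, $0<\theta<1$, and $0<\alpha\le\alpha_0$ with $\alpha_0$ from Proposition \ref{prop:moment}.

\subsection{Function Space $\gta$}

For $\om\ne\om'$ let $d_\theta(\om,\om')=\theta^N$, where $N\ge0$ is the first index at which the sequences differ. The metric
\[
D\bigl((\om,x),(\om',x')\bigr)=d_\theta(\om,\om')+\dx^\alpha(x,x')
\]
makes $\op\times\X$ a compact space of diameter at most $2$. The space $\gta$ of \cite{WS} consists of the complex $D$-Lipschitz functions. We write $|w|_\ta$ for the Lipschitz constant and $\|w\|_\ta=|w|_\infty+|w|_\ta$ for the norm.

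As on any compact metric space, the Lipschitz functions are uniformly dense in the continuous functions and form a Banach algebra, with
\begin{equation}\label{eq:alg}
|vw|_\ta\le|v|_\infty|w|_\ta+|v|_\ta|w|_\infty .
\end{equation}
A function that is smooth in $x$ and depends on finitely many coordinates of $\om$ belongs to $\gta$. This applies to
\[
g_n(\om,x)=-\log\|\psi(n,\om)^{-1}x\|,\qquad g=g_1 .
\]

\subsection{Markovian Transfer Operators on $\gta$}

For $t\in\mathbb C$ the transfer operator is
\begin{equation}\label{eq:L}
(\cL_tw)(\om,x)=\sum_{j=1}^kp_{\om_0j}\,e^{t\log\|M_jx\|}\,w(j\om,M_j\cdot x).
\end{equation}
In particular $\cL_0$ is the transition operator of the Markov chain
\[
Z_n=(\xi_n\cdots\xi_1\om,\;S_n\cdot x),\qquad Z_0=(\om,x),\quad\xi_0=\om_0 .
\]
Since $g_n(Z_n)=\log\|S_nx\|$, iterating \eqref{eq:L} gives
\begin{equation}\label{eq:iter}
(\cL_0^nw)(\om,x)=\mE_{\om_0}w(Z_n),\qquad\cL_t^nw=\cL_0^n(e^{tg_n}w).
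\end{equation}

\begin{thm}\label{thm:seminorm}
Under the assumptions of this section, there are finite constants $c_n\to0$ such that $|\cL_0^nw|_\ta\le c_n|w|_\ta$ for all $w\in\gta$ and $n\ge0$.
\end{thm}

\begin{proof}
Let $b_n=\max(\theta^n,\kappa_n)$, which tends to $0$ by Proposition \ref{prop:contract}. Take $z=(\om,x)$ and $z'=(\om',x')$, and let $Z_n$ and $Z_n'$ start from these points. If $\om_0=\om_0'$, drive both by the same $\xi$. Then $\mE D(Z_n,Z_n')\le b_nD(z,z')$, so
\begin{equation}\label{eq:same}
|\cL_0^nw(z)-\cL_0^nw(z')|\le b_n|w|_\ta D(z,z').
\end{equation}

If $\om_0\ne\om_0'$, then $D(z,z')\ge1$. Run the driving chains $\xi$ and $\xi'$ independently until they meet, and together afterwards. From states $i,i'$ they meet at the next step with probability $\sum_jp_{ij}p_{i'j}\ge p$. So at time $m=\lfloor n/2\rfloor$ the points $Z_m$ and $Z_m'$ have the same leading symbol, except on an event of probability at most $(1-p)^m$.

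Put $v=\cL_0^{n-m}w$. When the leading symbols agree we apply \eqref{eq:same}, with $n-m$ in place of $n$. Otherwise we use that values of $v$ are averages of values of $w$, and so differ by at most $2|w|_\ta$. This yields
\[
|\cL_0^nw(z)-\cL_0^nw(z')|\le\mE|v(Z_m)-v(Z_m')|\le2\bigl(b_{n-m}+(1-p)^m\bigr)|w|_\ta .
\]
We may therefore take $c_n=b_n+2b_{n-m}+2(1-p)^m$.
\end{proof}

\begin{cor}\label{cor:entire}
Each $\cL_t$ is bounded on $\gta$, and $t\mapsto\cL_t$ is entire in operator norm.
\end{cor}

\begin{proof}
The operator $\cL_0$ is bounded, by Theorem \ref{thm:seminorm} and $|\cL_0w|_\infty\le|w|_\infty$. By \eqref{eq:iter}, $\cL_tw=\sum_{n\ge0}t^n\cL_0(g^nw)/n!$. This series converges in operator norm because $\gta$ is a Banach algebra.
\end{proof}

\begin{rmk}
The Lasota--Yorke inequality of \cite[Theorem 5.4]{WS} is not needed below, but it follows quickly. Let $t$ be purely imaginary, of any size. Then $|\cL_tw|_\infty\le|w|_\infty$, and Theorem \ref{thm:seminorm} with \eqref{eq:alg} and \eqref{eq:iter} gives
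\[
|\cL_t^nw|_\ta\le c_n|w|_\ta+c_n|e^{tg_n}|_\ta|w|_\infty .
\]
Choose $N\ge1$ with $c_N\le1/2$, and let $C$ bound both coefficients for $n\le N$. Iterating in blocks of length $N$, we obtain $|\cL_t^nw|_\ta\le C2^{-\lfloor n/N\rfloor}|w|_\ta+3C|w|_\infty$ for all $n$.
\end{rmk}

\section{Spectral Properties}\label{sec:spec}

We treat $t=0$ first. Let $\Phi(\om,x)=(\sigma\om,M_{\om_0}^{-1}\cdot x)$ be the skew product, and write $\nu(w)=\int w\,\mathrm d\nu$.

\begin{thm}\label{thm:zero}
Under the assumptions of Section \ref{sec:to}, there is a unique probability measure $\nu$ on $\op\times\X$ with $\nu(\cL_0w)=\nu(w)$ for all continuous $w$. It is $\Phi$-invariant and has marginal $\mP$. The operators $\cQ w=\nu(w)\one$ and $\cR=\cL_0-\cQ$ on $\gta$ satisfy $\cQ\cR=\cR\cQ=0$, and $\cR$ has spectral radius less than $1$.
\end{thm}

\begin{proof}
The adjoint of $\cL_0$ is weakly continuous and preserves the compact convex set of probability measures with marginal $\mP$. Averaging gives a fixed point $\nu$ in this set. Since $\cL_0(w\circ\Phi)=w$, we have $\nu(w\circ\Phi)=\nu(w)$ for continuous $w$, so $\nu$ is $\Phi$-invariant.

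From $\cQ\cL_0=\cL_0\cQ=\cQ^2=\cQ$ we get $\cQ\cR=\cR\cQ=0$ and $\cR^n=\cL_0^n-\cQ$ for $n\ge1$. The function $\cR^nw$ has $\nu$-mean zero and Lipschitz constant at most $c_n|w|_\ta$, so $|\cR^nw|_\infty\le2c_n|w|_\ta$. Therefore
\[
\|\cR^n\|_\ta=\|\cL_0^n-\cQ\|_\ta\le3c_n\to0,
\]
and the spectral radius of $\cR$ is less than $1$. Finally, any probability measure $\nu'$ fixed by the adjoint of $\cL_0$ has $\nu'(w)=\lim_n\nu'(\cL_0^nw)=\nu(w)$ for all $w\in\gta$, so $\nu'=\nu$.
\end{proof}

To pass to $t\ne0$ we use the Riesz decomposition theorem \cite[Theorem III.6.17]{Ka}. It states that if a circle $\Gamma$ avoids the spectrum of a bounded operator $L$ on a complex Banach space, then $\frac1{2\pi\mathrm i}\oint_\Gamma(\zeta-L)^{-1}\mathrm d\zeta$ is a projection commuting with $L$. The spectrum of $L$ on the range of this projection is the part inside $\Gamma$, and on its kernel it is the part outside $\Gamma$.

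\begin{thm}\label{thm:main}
Let $(\op,\mP)$ be a full Markov shift over $k$ symbols, and let $M_1,\dots,M_k\in GL(d,\R)$ be strongly irreducible and contracting. There is $\alpha_0>0$ with the following property. For each $\alpha\in(0,\alpha_0]$ and $\theta\in(0,1)$ there is $t_0>0$ such that, for all complex $t$ with $|t|<t_0$, the operator \eqref{eq:L} on $\gta$ decomposes as
\[
\cL_t=\beta(t)\cQ(t)+\cR(t),\qquad\cQ(t)\cR(t)=\cR(t)\cQ(t)=0 .
\]
Here $\cQ(t)$ is a projection of rank one, and the spectral radius of $\cR(t)$ is less than $|\beta(t)|$. The functions $\beta(t)$, $\cQ(t)$ and $\cR(t)$ are analytic, and
\[
\beta(0)=1,\qquad\cQ(0)=\cQ,\qquad\beta'(0)=\gamma ,
\]
with $\cQ$ as in Theorem \ref{thm:zero}.
\end{thm}

\begin{proof}
Take $\alpha_0$ from Proposition \ref{prop:moment}. Choose $r<1$ larger than the spectral radius of $\cR$, and put $\eps=(1-r)/2$. On the closed set $\{\zeta:|\zeta|\ge r,\ |\zeta-1|\ge\eps\}$ the resolvent
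\[
(\zeta-\cL_0)^{-1}=(\zeta-1)^{-1}\cQ+(\zeta-\cR)^{-1}(I-\cQ)
\]
exists and is uniformly bounded. By Corollary \ref{cor:entire} and the Neumann series, there is $t_0>0$ such that $(\zeta-\cL_t)^{-1}$ exists on this set, and is analytic in $t$, for $|t|<t_0$. The spectrum of $\cL_t$ then lies in the two disjoint discs $|\zeta|<r$ and $|\zeta-1|<\eps$. Define
\[
\cQ(t)=\frac1{2\pi\mathrm i}\oint_{|\zeta-1|=\eps}(\zeta-\cL_t)^{-1}\,\mathrm d\zeta,\qquad\cR(t)=\cL_t\bigl(I-\cQ(t)\bigr).
\]
These operators are analytic in $t$, and $\cQ(0)=\cQ$. By the Riesz theorem they annihilate each other, and $\cR(t)$ has spectral radius less than $r$.

Decrease $t_0$ so that $\|\cQ(t)-\cQ\|_\ta<1$. Then $\cQ$ is injective on the range of $\cQ(t)$, and $h_t=\cQ(t)\one$ satisfies $|\nu(h_t)-1|<1$. So that range is the line spanned by $h_t$. Hence $\cL_th_t=\beta(t)h_t$ for a number $\beta(t)$ with $|\beta(t)|>1-\eps>r$, which proves the decomposition.

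Integrating the eigenvalue equation and using \eqref{eq:iter}, we find
\[
\beta(t)=\frac{\nu(e^{tg}h_t)}{\nu(h_t)}.
\]
Thus $\beta$ is analytic, with $\beta(0)=1$ and $\beta'(0)=\nu(g)$. Since $g(Z_m)=\log\|S_mx\|-\log\|S_{m-1}x\|$, Theorem \ref{thm:zero} gives
\[
\frac1n\,\mE_{\om_0}\log\|S_nx\|=\frac1n\sum_{m=1}^n(\cL_0^mg)(\om,x)\longrightarrow\nu(g).
\]
The difference $\log\|S_n\|-\log\|S_nx\|=\log H(S_n,x)$ is non-negative, and its expectation is bounded in $n$ by Proposition \ref{prop:moment}. Averaging over $\om_0$ gives $\gamma=\nu(g)$.
\end{proof}

\begin{rmk}
In \cite{WS} the projection $\cQ$ is described as integration against the invariant measure of the skew product. The decomposition at $t=0$ forces $\cQ\cL_0=\cQ$, so the measure of Theorem \ref{thm:zero} is the only one that can play this role.
\end{rmk}

\begin{rmk}\label{rmk:sharp}
The statement of \cite[Theorem 5.6]{WS} does not repeat that $t$ and $\alpha$ are small, although its proof uses both conditions, through Theorem 5.5 and Proposition 3.9 there. Both are necessary.

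For $t$, take any finite strongly irreducible and contracting set $\{A_j\}$. Choose the factors independently and uniformly from the doubled list $A_j,\,eA_j$. Exchanging the symbols of $A_j$ and $eA_j$, for all $j$ and in every coordinate of $\om$, defines an isometric involution $U$ of $\gta$. Since $e^{\pm\mathrm i\pi}=-1$, formula \eqref{eq:L} gives $U\cL_{\mathrm i\pi}U=-\cL_{\mathrm i\pi}$. The spectrum of $\cL_{\mathrm i\pi}$ is therefore symmetric about $0$, and the decomposition fails at $t=\mathrm i\pi$.

For $\alpha$, let $d=k=2$, let $M_1=\operatorname{diag}(a,1)$ with $a>1$, and let $M_2$ be a rotation through an irrational multiple of $\pi$. Fix $\alpha\in(0,1)$ and put $w(\om,x)=\dx^\alpha(x,e_2)$, where $e_2=(0,1)$. Consider the difference quotient of $\cL_0^nw$ between $(\om,y)$ and $(\om,e_2)$, with $\om_0=1$, as $y\to e_2$. Words that move the direction $e_2$ contribute $0$ in the limit, those that fix it contribute non-negatively, and $M_1^n$ contributes $(p_{11}a^\alpha)^n$. So the powers of $\cL_0$ are unbounded when $p_{11}a^\alpha>1$, and $\alpha_0$ must depend on the system.
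\end{rmk}

\end{document}
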